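\documentclass[a4paper, 10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rdn}{(\R^d)^N}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eqdef}{\vcentcolon=}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[2][]{\lVert #2 \rVert_{#1}}
\newcommand{\jp}[1]{\langle #1 \rangle}
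\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title[The density is a global coordinate]{The electronic density is a global coordinate on the space of wave-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the space of normalized $N$-electron wave-functions in $\R^3$, with the $H^1$ topology, is homeomorphic to the product of the space of densities and the Hilbert space $\ell^2$, in such a way that the density map becomes the first projection. The same holds for the space of Kohn--Sham orbitals. Nothing is assumed on the densities beyond $\sqrt\rho \in H^1$. For orbitals, three is the least dimension in which this is true: in dimensions one and two the density map is open, but it is not a fibration.
\end{abstract}

\maketitle

\section{Introduction}

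A state of $N$ fermions in $\R^d$ with $q$ spin components is an element of
\[ \cW \eqdef \big\{ \psi \in H^1\big(\Rdn; (\C^q)^{\otimes N}\big) \mid \psi \text{ antisymmetric},\ \norm[2]{\psi} = 1 \big\}. \]
Its density is the common marginal of the transport plan $\abs{\psi}^2$,
\[ \rho[\psi](x) \eqdef \int \abs{\psi(x, x_2, \dotsc, x_N)}^2 \de x_2 \dotsm \de x_N. \]
In Kohn--Sham theory one keeps only the Slater determinants of orthonormal orbitals $\varphi_1, \dotsc, \varphi_N \in H^1(\R^d; \C^q)$. Taking the $\varphi_i / \sqrt N$ as the columns of a matrix $\Phi$, the state space and the density become
\[ \cO \eqdef \Big\{ \Phi \in H^1(\R^d; \C^{q \times N}) \mid \int \Phi^* \Phi = \tfrac1N I \Big\}, \qquad \rho[\Phi] \eqdef \abs{\Phi}^2. \]
We write $\cE$ for either space, with the $H^1$ topology. The density map sends $\cE$ continuously onto
\[ \cR \eqdef \Big\{ \sigma \geq 0 \mid \int \sigma = 1,\ \sqrt\sigma \in H^1(\R^d) \Big\}, \]
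where $\cR$ carries the distance $\norm[H^1]{\sqrt\sigma - \sqrt{\sigma'}}$ (see \cite{harriman, lieb}).

Density Functional Theory rests on minimizing the energy separately on each fibre $\cE_\sigma \eqdef \{ \psi \in \cE \mid \rho[\psi] = \sigma \}$ \cite{levy, lieb}. One would therefore like to know what the fibres look like and how they fit together. Lieb asked whether the density map is open \cite[Question 2]{lieb}. Even a positive answer leaves undecided whether a fibre is connected, or whether a state can follow a continuous motion of its density. These global questions lead to the following

\medskip
\textbf{Problem:} \textit{Find a map $\Theta \colon \cE \times \cR \to \cE$ such that:
\begin{enumerate}[(i)]
	\item $\rho[\Theta(\psi, \sigma)] = \sigma$;
	\item $\Theta(\psi, \rho[\psi]) = \psi$;
	\item $\Theta$ is continuous.
\end{enumerate}}
\medskip

We call such a map a \emph{correction operator}. Our main result solves the Problem and determines the density map up to homeomorphism. It covers any number of electrons ($d = 3$, $q = 2$).

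\begin{thm} \label{main}
Let $d \geq 3$ and $N \geq 1$. Suppose that $\cE = \cW$ and $q \geq 2$, or that $\cE = \cO$ and $Nq \geq 2$. Then a correction operator exists, and there is a homeomorphism
\[ \cE \longrightarrow \cR \times \ell^2 \]
whose first component is the density map.
\end{thm}

\begin{corollary} \label{consequences}
Under the same hypotheses:
\begin{enumerate}[(i)]
	\item the density map is open, and every fibre is homeomorphic to $\ell^2$;
	\item if $Z$ is a metric space and $Z_0 \subseteq Z$ is closed, every continuous map $Z \to \cR$ has a continuous lift to $\cE$, which may be chosen to extend any given continuous lift on $Z_0$;
	\item the Coulomb Levy--Lieb functional (for $\cE = \cW$) and the Kohn--Sham kinetic energy functional (for $\cE = \cO$) are continuous on $\cR$.
\end{enumerate}
\end{corollary}

For orbitals the hypotheses of Theorem \ref{main} are necessary, even for local triviality.

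\begin{thm} \label{sharp}
Consider the density map $\cO \to \cR$.
\begin{enumerate}[(i)]
	\item If $Nq \geq 2$, it is open in every dimension.
	\item If $d \leq 2$, it is not a Serre fibration.
	\item If $Nq = 1$ and $d \geq 2$, it is not open.
\end{enumerate}
\end{thm}

We do not decide whether Theorem \ref{main} holds for $\cW$ when $N \geq 2$ and either $q = 1$ or $d \leq 2$.

The starting point of this work is Bindini's marginal-preserving smoothing operator \cite{bindini}, which depends continuously on the plan and was developed with Lieb's question in view; see also \cite{cfk, lewin}. Bindini and De Pascale \cite{bdp} used it to answer that question at real-valued, symmetric, spinless wave-functions. Bokanowski and Gr\'ebert \cite{bg} separated the density from the remaining variables by deforming $\R^3$. Such deformations require suitably regular densities and cannot change the topology of the set $\{\rho > 0\}$. In finite-dimensional models one has local triviality over the regular values, but the pure-state functional can be discontinuous elsewhere \cite{wlps}. Theorem \ref{main} shows that in the continuum no density is topologically exceptional, whatever its zero set.

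As in \cite{bdp}, we first correct the plan $\abs{\psi}^2$ (Section \ref{section-marginals}) and then look for a wave-function with the new modulus (Section \ref{section-modulus}). The second step is the central one. The projection method of Hardt and Lin \cite{hl} produces a sphere-valued Sobolev map by adding a generic constant to a vector field and normalizing, but that constant depends on the field in an uncontrolled way. We add instead one fixed oscillating field whose differential has rank at least three. The resulting singularities are controlled by Hardy's inequality for all states at once. For orbitals, orthogonality is restored in Section \ref{section-overlaps} through a convex minimization problem. We assemble $\Theta$ in Section \ref{section-definition} and derive the product structure in Section \ref{section-product}.


\section{Notation and preliminary results} \label{section-notation}

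Hilbert spaces are separable, matrices carry the Hilbert--Schmidt norm, and $x^1$ is the first coordinate of $x \in \R^d$. In proofs of continuity we pass to subsequences without comment, so that sequences converging in $L^2$ also converge almost everywhere.

The \emph{slice} of a function $\psi \in H^1(\Rdn)$ is the map $\Phi(x) \eqdef \psi(x, \cdot)$. It is an $H^1$ function on $\R^d$ with values in a Hilbert space, and $\abs{\Phi}^2 = \rho[\psi]$. For symmetric or antisymmetric functions, membership and convergence in $H^1$ can be checked on the slices.

\begin{lemma} \label{dominated}
Let $\Phi_j \to \Phi$ in $H^1(\R^m; \mathcal H)$, where $\mathcal H$ is a Hilbert space. Let $b_j$ be uniformly bounded functions, scalar or operator-valued, which converge to $b$ a.e.\ on $\{\Phi \neq 0\}$. Then $b_j \Phi_j \to b \Phi$ and $b_j \nabla \Phi_j \to b \nabla \Phi$ in $L^2$.

In particular $\abs{\Phi_j} \to \abs{\Phi}$ in $H^1$. If $\dim \mathcal H < \infty$ and the positively $1$-homogeneous maps $f_j$ converge to $f$ in $C^1$ of the unit sphere, then $f_j(\Phi_j) \to f(\Phi)$ in $H^1$.
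\end{lemma}

\begin{proof}
Since $\nabla \Phi = 0$ a.e.\ on $\{\Phi = 0\}$, the first statement follows by dominated convergence. The others follow from it and the chain rule.
\end{proof}

We will use Hardy's inequality
\begin{equation} \label{hardy}
	\int_{\R^m} \frac{f(y)^2}{\abs{y - y_0}^2} \de y \leq 4 \int_{\R^m} \abs{\nabla f}^2, \qquad m \geq 3.
\end{equation}
We also use that the test functions supported away from finitely many subspaces of codimension at least three are dense in $H^1$.

An open cover $\cU'$ \emph{star-refines} $\cU$ if, for each $U \in \cU'$, the union of the members of $\cU'$ meeting $U$ lies in a member of $\cU$. Every open cover of a metric space has an open star-refinement. We need two classical theorems.

\begin{thm}[Metrization lemma, {\cite[Lemma 6.12]{kelley}}] \label{metrization}
Let $V_n \subseteq X \times X$ be symmetric sets containing the diagonal, with $V_0 = X \times X$ and $V_{n+1} \circ V_{n+1} \circ V_{n+1} \subseteq V_n$. There is a pseudometric $D \leq 1$ on $X$ such that $V_n \subseteq \{ D < 2^{-n} \} \subseteq V_{n-1}$ for all $n \geq 1$.
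\end{thm}

\begin{thm}[Anderson--Kadec, see \cite{bp}] \label{anderson-kadec}
Every separable infinite-dimensional Fr\'echet space is homeomorphic to $\ell^2$.
\end{thm}

\begin{lemma} \label{retract}
Let $H$ be the space of antisymmetric $H^1$ functions if $\cE = \cW$, and $H^1(\R^d; \C^{q \times N})$ if $\cE = \cO$. Then $\cE$ is a retract of $H$. In particular it is contractible.
\end{lemma}

\begin{proof}
The linearly independent $k$-tuples in an infinite-dimensional Hilbert space form an open set, hence an absolute neighbourhood retract. A map from a sphere into this set can be deformed into a finite-dimensional subspace, and from there linearly to a fixed tuple orthogonal to that subspace. So all the homotopy groups vanish, and the set is an absolute retract \cite{hu}. By the Gram--Schmidt process in $L^2$, with $k = 1$ or $k = N$, the space $\cE$ is a retract of it, hence an absolute retract too. Finally, $\cE$ is closed in $H$.
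\end{proof}


\section{Correction of the marginals} \label{section-marginals}

Let $\cP$ be the set of symmetric non-negative $P \in H^1(\Rdn)$ with $\norm[2]{P} = 1$. Following the idea of \cite[Section 2]{bdp}, we lower the plan $P^2$ until its marginal lies below the target, and supply the missing mass by a product measure. The cut-off below makes this procedure continuous in $H^1$.

\begin{prop} \label{marginals}
There is a continuous map $\cT \colon \cP \times \cR \to \cP$ such that $\rho[\cT(P, \sigma)] = \sigma$ and $\cT(P, \rho[P]) = P$.
\end{prop}

\begin{proof}
Let $\Phi$ be the slice of $P$, and put $u = \abs{\Phi}$, $v = \sqrt\sigma$, $\kappa = \min \{ 1, \norm[H^1]{u - v} \}$. If $\kappa = 0$, set $a = 1$ and $\beta = 0$. Otherwise set
\[ t = \frac{u - v}{u + v}, \quad \jp{t} = \sqrt{t^2 + \kappa^2}, \quad a = \frac{1 - t}{1 + 2\jp{t}}, \quad \beta = \Big( 1 - \frac{(1 + t)^2}{(1 + 2\jp{t})^2} \Big)^{1/2}, \]
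with $t = 0$ where $u + v = 0$. Then $0 \leq a \leq 1$ and $a^2 u^2 + \beta^2 v^2 = v^2$. As functions of $t \in [-1, 1]$, both $a$ and $\beta$ are smooth, and $\beta^2$ is comparable to $\jp{t}$. Uniformly in $\kappa$,
\begin{equation} \label{cutoff-bounds}
	\abs{1 - a} + \beta \leq C \jp{t}^{1/2}, \qquad \abs{a'} + \abs{\beta'} \leq C \jp{t}^{-1/2}.
\end{equation}

We claim that $a\Phi$ and $\beta v$ depend continuously on $(P, \sigma)$ in $H^1$. If $g \in C^1([-1, 1])$ and $\Xi \in H^1$ satisfies $\abs{\Xi} \leq u + v$, then $g(t) \Xi \in H^1$ and
\begin{equation} \label{chain}
	\nabla \big( g(t) \Xi \big) = g(t) \nabla \Xi + g'(t) \frac{\Xi}{u + v} \otimes \big( \nabla (u - v) - t \nabla (u + v) \big).
\end{equation}
To see this, replace the denominator of $t$ by $u + v + \eps$ and let $\eps \to 0$. At a pair with $\kappa > 0$, the claim follows from \eqref{chain} and Lemma \ref{dominated} applied to $(\Phi, u, v)$. Along a sequence tending to a pair with $\kappa = 0$, we use \eqref{cutoff-bounds} and \eqref{chain} to get
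\[ \abs{\nabla ((1 - a) \Phi)} + \abs{\nabla (\beta v)} \leq C \jp{t}^{1/2} \big( \abs{\nabla \Phi} + \abs{\nabla v} \big) + C \kappa^{-1/2} \abs{\nabla (u - v)}. \]
The last term has $L^2$ norm at most $C \kappa^{1/2}$. Moreover $\jp{t} \to 0$ a.e.\ where the limit density is positive. By Lemma \ref{dominated}, $(1 - a)\Phi$ and $\beta v$ tend to zero in $H^1$, which proves the claim.

Now let $B = \prod_{i \geq 2} a(x_i)$ and $P_1 = P \prod_{i \geq 1} a(x_i)$. The slice of $P_1$ is $B a \Phi$, and
\[ r \eqdef \sigma - \rho[P_1] = (\beta v)^2 + \abs{\sqrt{1 - B^2}\, a \Phi}^2. \]
Along a convergent sequence of data, $B$ converges a.e.\ on the set where the limit $u$ is positive at $x_2, \dotsc, x_N$. Outside this set the limit of $a \Phi$ and its $x_1$-gradient vanish. By dominated convergence, $B a \Phi$ and $\sqrt{1 - B^2}\, a\Phi$ converge in $H^1$ of the variable $x_1$. Hence $P_1$ and $\sqrt r$ depend continuously on the data in $H^1$.

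Let $\mu = \int r$ and $P_2 = \mu^{(1 - N)/2} \prod_i \sqrt{r(x_i)}$, with $P_2 = 0$ if $\mu = 0$. Then $\rho[P_2] = r$. Since $\norm[H^1]{P_2}^2 = \mu + N \norm[2]{\nabla \sqrt r}^2$, the function $P_2$ is continuous in $\sqrt r$, also at $r = 0$. The map $\cT(P, \sigma) \eqdef (P_1^2 + P_2^2)^{1/2}$ has all the required properties.
\end{proof}


\section{Correction of the modulus} \label{section-modulus}

In this Section a finite group $\mathfrak G$ acts orthogonally on $\R^m$ and on a real Euclidean space $E$. We treat two cases together.
\begin{enumerate}[(I)]
	\item $\mathfrak G$ is trivial, $m \geq 3$ and $\dim E \geq 4$. We put $\delta \equiv 1$.
	\item $\R^m = \Rdn$ and $E = (\C^q)^{\otimes N}$, with $d \geq 3$ and $N, q \geq 2$. The group $\mathfrak G$ consists of the permutations, which act on $E$ by exchanging the factors and multiplying by the sign. We put $\delta(X) = \min \{ 1, \min_{i \neq j} \abs{x_i - x_j} \}$.
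\end{enumerate}
In case (II) the equivariant maps $\R^m \to E$ are the antisymmetric ones. The function $\delta$ is invariant and $2$-Lipschitz, and we write $\Omega = \{ \delta > 0 \}$.

\begin{thm} \label{modulus}
To each equivariant $\Phi \in H^1(\R^m; E) \setminus \{0\}$ and each invariant non-negative $v \in H^1(\R^m)$ one can associate an equivariant $\cM(\Phi, v) \in H^1(\R^m; E)$ in such a way that
\[ \abs{\cM(\Phi, v)} = v, \qquad \cM(\Phi, \abs{\Phi}) = \Phi, \]
and $\cM$ is continuous for the $H^1$ topologies.
\end{thm}

\subsection{An auxiliary field}

The third singular value $s_3(L)$ of a matrix $L$ is its distance, in operator norm, from the set $\Sigma$ of matrices of rank at most two. The proof of the next Lemma follows the usual scheme of quantitative transversality, as in \cite{donaldson}.

\begin{lemma} \label{field}
There are a smooth equivariant map $\alpha \colon \Omega \to E$ and $c, C > 0$ such that
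\[ \abs{\alpha} \leq \tfrac14, \qquad \delta \abs{\nabla \alpha} + \delta^2 \abs{\nabla^2 \alpha} \leq C, \qquad s_3(\delta \nabla \alpha) \geq c. \]
\end{lemma}

\begin{proof}
In case (I), compose the first three coordinates with a small embedding of the torus $\R^3 / \mathbb Z^3$ in $\R^4$.

In case (II) we have $\abs{gX - X} \geq \delta(X)$ for every $g \neq \mathrm{id}$. Take a maximal family of points $X_i \in \Omega$ such that all the balls $B(gX_i, \delta(X_i)/500)$, $g \in \mathfrak G$, are disjoint. Let $r_i = \delta(X_i)/100$ and $B_i = B(X_i, r_i)$. The balls $gB_i$ cover $\Omega$. By comparison of volumes, each set $\bigcup_g g(2B_i)$ meets a bounded number of the others. We may thus divide the indices into finitely many classes, so that these sets are disjoint within each class.

We start from $\alpha = 0$ and treat one class at a time. Suppose that $\abs{\alpha} \leq \frac14 - \eps'$ for some $\eps' > 0$, that the derivative bounds hold, and that $s_3(\delta \nabla \alpha)$ has a positive lower bound on the balls already treated. For each $i$ in the next class, add to $\alpha$ the function
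\[ \zeta \Big( \frac{X - X_i}{r_i} \Big) L_i \frac{X - X_i}{r_i} \]
and its images under $\mathfrak G$. Here $\zeta$ is a fixed cut-off, equal to $1$ on $B(0, 1)$ and supported in $B(0, 2)$, and $L_i \colon \R^m \to E$ is linear with $\abs{L_i} \leq \eps$. We fix $\eps < \eps'/4$ so small that half of the previous lower bound survives.

On $B_i$ this adds $L_i$ to $r_i \nabla \alpha$. Let $k = \dim E$ and $0 < \gamma < 1$. The values of $r_i \nabla \alpha$ on $B_i$ can be covered by $C \gamma^{-m}$ balls of radius $\gamma$. A bounded part of $\Sigma$ can be covered by $C \gamma^{-2(k + m)}$ such balls, because its elements are products of bounded $k \times 2$ and $2 \times m$ matrices. Therefore the $L_i$ for which $s_3(r_i \nabla \alpha + L_i) \leq \gamma$ somewhere in $B_i$ fill a volume at most $C \gamma^{km - 2k - 3m}$. The exponent is positive, since $k \geq 8$ and $m \geq 6$. For a small $\gamma$, independent of $i$, we can choose $L_i$ outside this set. This completes the inductive step.
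\end{proof}

\subsection{Definition and regularity of $\cM$}

Let $u = \abs{\Phi}$ and $\ell = \norm[2]{u - v}^{1/2}$. If $\ell = 0$ we put $\cM(\Phi, v) = \Phi$, so assume $\ell > 0$. Let $\eta$ be the probability density proportional to $\exp(-\sqrt{1 + \abs{X}^2})$, let $\eta_\ell = \ell^{-m} \eta(\cdot / \ell)$, and define
\[ p \eqdef \frac{\eta_\ell * \Phi}{\eta_\ell * u}. \]
This is the conditional average of $\Phi / u$ with weight $u$, of the kind used in the smoothing operator of \cite{bindini}. The map $p$ is smooth and equivariant, and $\abs{p} \leq 1$. Since $\abs{\nabla \eta} \leq \eta$, we also have $\abs{\nabla p} \leq 2 / \ell$.

Fix a smooth $\chi \colon [0, 1] \to [0, 1]$, equal to $1$ on $[0, \frac12]$ and to $0$ on $[\frac34, 1]$. Put $h = \theta \ell$, where the constant $\theta \in (0, 1)$ is chosen in the next proof, and define
\begin{equation} \label{M-definition}
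	F(X) \eqdef p(X) + \chi(\abs{p(X)})\, \alpha(X / h), \qquad \nu \eqdef \frac{F}{\abs{F}}, \qquad \cM(\Phi, v) \eqdef v \nu.
\end{equation}
Let $\delta_h = h \delta(\cdot / h)$ and $G = (\delta_h \abs{F})^{-1}$. Then $\abs{\nabla F} \leq C / \delta_h$, and $\abs{\nabla \nu} \leq CG$ wherever $F \neq 0$.

\begin{lemma} \label{uniform-hardy}
If $\theta$ is small enough, then $F \neq 0$ a.e., and for every $f \in H^1(\R^m)$
\begin{equation} \label{multiplier}
	\norm[2]{G f} + \norm[H^1]{f \nu} \leq C \big( \norm[H^1]{f} + \ell^{-1} \norm[2]{f} \big),
\end{equation}
with $C$ independent of $\Phi$ and $\ell$. Moreover $G$ is bounded in $L^{5/2}_{\mathrm{loc}}(\Omega)$, uniformly in $\Phi$ and locally uniformly in $\ell > 0$.
\end{lemma}

\begin{proof}
Fix $X_0 \in \Omega$, let $r = \delta_h(X_0)$, and let $B$ be the closed ball of centre $X_0$ and radius $c_1 r$, where $c_1$ is a small constant. If $\abs{F(X_0)} \geq \frac18$, then $\abs{F} \geq \frac1{16}$ and $G \leq C / r$ on $B$.

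Otherwise $\abs{p(X_0)} \leq \frac38$, so on $B$ we have $\abs{p} \leq \frac12$ and $F = p + \alpha(\cdot / h)$. Let $L$ be the differential of $\alpha(\cdot / h)$ at $X_0$. By Lemma \ref{field} there is a three-dimensional subspace $\Pi$ on which $\abs{Lz} \geq c \abs{z} / r$. If $\theta$ and $c_1$ are small, then
\[ \abs{\nabla F - L} \leq \frac{2\theta + C c_1}{r} \leq \frac{c}{2r} \quad \text{on } B. \]
Consider a section of $B$ parallel to $\Pi$, and let $Y_*$ minimize $\abs{F}$ on it. For $Y$ in this section,
\[ 2 \abs{F(Y)} \geq \abs{F(Y) - F(Y_*)} \geq \frac{c}{2r} \abs{Y - Y_*}, \qquad \text{hence} \quad G(Y) \leq \frac{C}{\abs{Y - Y_*}}. \]

These bounds show that $F \neq 0$ a.e.\ and give the $L^{5/2}$ estimate. Applying \eqref{hardy} on each section, we obtain in both cases
\[ \int G^2 f^2 \leq C \int \big( \abs{\nabla f}^2 + \delta_h^{-2} f^2 \big) \]
for $f$ supported in $B$. Since $\delta_h$ is $2$-Lipschitz, there is a partition of unity $\sum \zeta_i^2 = 1$ on $\Omega$, subordinate to such balls, with $\sum \abs{\nabla \zeta_i}^2 \leq C \delta_h^{-2}$. So the same inequality holds for every $f \in C_c^\infty(\Omega)$. In case (I), $\delta_h = h$. In case (II), $\delta_h^{-2} \leq h^{-2} + \sum_{i < j} \abs{x_i - x_j}^{-2}$, and we apply \eqref{hardy} in $\R^d$. This bounds $\norm[2]{Gf}$.

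The maps $F (\abs{F}^2 + \eps^2)^{-1/2}$ have gradient at most $CG$ and tend to $\nu$ a.e., which gives the bound on $f \nu$. Finally, \eqref{multiplier} extends from $C_c^\infty(\Omega)$ to $H^1(\R^m)$ by density.
\end{proof}

\subsection{Continuity of $\cM$}

\begin{proof}[Proof of Theorem \ref{modulus}]
Only the continuity remains. Let $(\Phi_j, v_j) \to (\Phi, v)$, and attach the index $j$ to all the objects built from $(\Phi_j, v_j)$. Then $u_j \to u$ in $H^1$ and $\ell_j \to \ell$.

Suppose first that $\ell > 0$. Then $F_j \to F$ in $C^1_{\mathrm{loc}}(\Omega)$, so $\nu_j \to \nu$ and $\nabla \nu_j \to \nabla \nu$ a.e. The $L^{5/2}$ bound and Vitali's theorem give $f \nu_j \to f \nu$ in $H^1$ for every $f \in C_c^\infty(\Omega)$. By \eqref{multiplier} and density, $v_j \nu_j \to v \nu$ in $H^1$.

Suppose now that $\ell = 0$. We may assume that all $\ell_j > 0$. By \eqref{multiplier},
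\[ \norm[H^1]{(v_j - u_j) \nu_j} \leq C \big( \norm[H^1]{v_j - u_j} + \ell_j \big) \to 0, \]
so it is enough to prove that $u_j \nu_j \to \Phi$ in $H^1$. Put
\[ g_j(X) = \int \eta(Z) \abs{Z} \int_0^1 \abs{\nabla \Phi_j (X + t \ell_j Z)} \de t \de Z. \]
By continuity of translations, $g_j$ converges in $L^2$ to a multiple of $\abs{\nabla \Phi}$. For almost every $X$,
\[ \int \eta_{\ell_j}(X - Y) \abs{\Phi_j(Y) - \Phi_j(X)} \de Y \leq \ell_j g_j(X), \]
and the same holds with $u_j$ in place of $\Phi_j$. Denote the convolution with $\eta_{\ell_j}$ by a bar. Then $\abs{\bar\Phi_j - \Phi_j}$ and $\abs{\bar u_j - u_j}$ are at most $\ell_j g_j$. Since $\abs{\nabla \eta} \leq \eta$ and $\int \nabla \eta = 0$, both $\abs{\nabla \bar\Phi_j}$ and $\abs{\nabla \bar u_j}$ are at most $g_j$. The identities
\begin{align*}
	u_j p_j - \Phi_j &= (u_j - \bar u_j) p_j + \bar\Phi_j - \Phi_j, \\
	u_j \nabla p_j &= (u_j - \bar u_j) \nabla p_j + \nabla \bar\Phi_j - p_j \otimes \nabla \bar u_j
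\end{align*}
now give
\begin{equation} \label{pointwise}
	\abs{u_j p_j - \Phi_j} \leq 2 \ell_j g_j, \qquad u_j \abs{\nabla p_j} \leq 4 g_j.
\end{equation}

We have $\bar\Phi_j \to \Phi$ and $\bar u_j \to u$ in $H^1$. Thus, a.e.\ on $\{u > 0\}$, we have $p_j \to \Phi / u$, and eventually $\nu_j = \bar\Phi_j / \abs{\bar\Phi_j}$ near the point. It follows that $u_j \nu_j \to \Phi$ in $L^2$, and that $\nabla (u_j \nu_j) \to \nabla \Phi$ a.e.\ on $\{u > 0\}$.

On $A_j = \{ \abs{p_j} \geq \frac34 \}$ we have $\nu_j = p_j / \abs{p_j}$, hence $\abs{\nabla (u_j \nu_j)} \leq \abs{\nabla u_j} + C g_j$ by \eqref{pointwise}. The right-hand side converges in $L^2$ to a function which vanishes a.e.\ on $\{u = 0\}$. By generalized dominated convergence, $\mathbf 1_{A_j} \nabla (u_j \nu_j) \to \nabla \Phi$ in $L^2$.

For the complement of $A_j$, apply \eqref{multiplier} to $f = u_j \tilde\chi(\abs{p_j})$, where $\tilde\chi$ is a cut-off equal to $1$ on $[0, \frac34]$ and to $0$ on $[\frac78, 1]$. By \eqref{pointwise}, $u_j \leq 16 \ell_j g_j$ on $\{ \abs{p_j} < \frac78 \}$. Therefore
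\[ \int_{\R^m \setminus A_j} \abs{\nabla (u_j \nu_j)}^2 \leq C \int_{\{ \abs{p_j} < 7/8 \}} \big( \abs{\nabla u_j}^2 + g_j^2 \big). \]
The last integrand converges in $L^1$ to a function vanishing on $\{u = 0\}$, while the indicator of the domain tends to zero a.e.\ on $\{u > 0\}$. So the integral tends to zero.
\end{proof}


\section{Correction of the overlaps} \label{section-overlaps}

Here $d, q \geq 1$ are arbitrary. Let $\cX = \{ \Phi \in H^1(\R^d; \C^{q \times N}) \mid \norm[2]{\Phi} = 1 \}$. The next result is an orthonormalization procedure which does not change the density.

\begin{thm} \label{overlaps}
There is a continuous map $\Gamma \colon \cX \to \cO$, equal to the identity on $\cO$, such that $\abs{\Gamma(\Phi)} = \abs{\Phi}$. It is homotopic to the identity of $\cX$ through maps preserving the modulus.
\end{thm}

We may assume $N \geq 2$. In this Section $B$ always denotes a traceless Hermitian $N \times N$ matrix, and $\mathbb S$ is the unit sphere of $\C^{q \times N}$. For $n \in \mathbb S$ let $\Var_n(B) = \min_{b \in \R} \abs{n (B - b)}^2$. For $\Phi \in \cX$ write $\rho = \abs{\Phi}^2$ and $n = \Phi / \abs{\Phi}$, and put
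\[ \eps(\Phi) \eqdef \Big| \int \Phi^* \Phi - \tfrac1N I \Big|, \qquad \lambda(\Phi) \eqdef \min_{\abs{B} = 1} \int \rho \Var_n(B). \]
Note that $\eps(\Phi) \leq 1$. The following Lemma is a quantitative form of the normalization of Tyler \cite{tyler} and Forster \cite{forster}.

\begin{lemma} \label{balance}
Suppose that $\lambda(\Phi) > 0$ and $\eps(\Phi) \leq \lambda(\Phi) / 20$. Then the function $f(B) = \int \rho \log \abs{n e^{B/2}}^2$ has a unique minimizer $B_\Phi$. It depends continuously on $\Phi$, it satisfies $\abs{B_\Phi} \leq 15 \eps(\Phi) / \lambda(\Phi)$, and
\[ \Phi^\natural \eqdef \abs{\Phi} \frac{n e^{B_\Phi / 2}}{\abs{n e^{B_\Phi / 2}}} \in \cO. \]
\end{lemma}

\begin{proof}
Let $\abs{B} = 1$. By the spectral theorem, $t \mapsto \log \abs{n e^{tB/2}}^2$ is the logarithm of the Laplace transform of a probability on $[-1, 1]$ with mean $\operatorname{tr}(n^* n B)$ and variance $\Var_n(B)$. Its second derivative is the variance of the tilted probability, which is at least $e^{-2\abs{t}} \Var_n(B)$. Thus $f$ is convex along rays, $f(0) = 0$, and
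\[ f(tB) \geq -\eps(\Phi) t + \tfrac1{15} \lambda(\Phi) t^2 \qquad (0 \leq t \leq 1). \]
Hence $f(B) > 0$ for $\abs{B} \geq 1$. Minimizers therefore exist, and they all satisfy the stated bound.

Let $B_0$ be a minimizer and $A = e^{B_0 / 2}$. For any $B$, the convex function
\[ \phi(t) = \int \rho \log \abs{n A e^{tB/2}}^2 = f \big( \log (A e^{tB} A) \big) \]
is minimal at $t = 0$. The equations $\phi'(0) = 0$ say that $\int \rho\, (nA)^*(nA) / \abs{nA}^2$ is a multiple of $I$. Its trace is $1$, so $\Phi^\natural \in \cO$.

If $B_1$ is another minimizer, choose $B$ with $e^{B_1} = A e^B A$. Then $\phi$ is constant on $[0, 1]$, so $\Var_{nA / \abs{nA}}(B) = 0$ almost everywhere with respect to $\rho$. Consequently $\phi$ is affine, hence constant, on all of $\R$. The set of minimizers is bounded, so $B = 0$. The continuity of $B_\Phi$ follows from uniqueness and the joint continuity of $f$ in $(\Phi, B)$.
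\end{proof}

The quantity $\lambda$ can vanish even on $\cO$, for instance when the orbitals have disjoint supports. We make it positive by mixing the orbitals with an oscillating unitary matrix.

\begin{lemma} \label{loops}
There are $\tau \in (0, 1)$ and unitary $N \times N$ matrices $U_s(y)$, smooth in $(s, y) \in [0, 1] \times \R / \mathbb Z$, such that $U_0 = I$ and, for all $n \in \mathbb S$ and all $B$,
\[ \int_0^1 \Var_{n U_s(y)}(B) \de y \geq 41 \tau s^2 \abs{B}^2, \qquad \Big| \int_0^1 U_1(y)^* B U_1(y) \de y \Big| \leq \tau \abs{B}. \]
\end{lemma}

\begin{proof}
Let $P_0 = 0$, and let $P_1, \dotsc, P_J$ be orthogonal projections spanning $\C^{N \times N}$. We first show that, for some $c > 0$,
\begin{equation} \label{variance}
	\gamma^2 \eqdef \max_j \Var_{n_j}(B) \geq c s^2 \abs{B}^2, \qquad n_j \eqdef n e^{isP_j} = n + (e^{is} - 1) n P_j.
\end{equation}
Let $b_j$ attain the minimum defining $\Var_{n_j}(B)$. We have
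\[ (b_j - b_0) \langle n_0, n_j \rangle = \langle n_0 (B - b_0), n_j \rangle - \langle n_0, n_j (B - b_j) \rangle \]
and $\operatorname{Re} \langle n_0, n_j \rangle \geq \cos 1 > \frac12$. Hence $\abs{b_j - b_0} \leq 4\gamma$, and so $\abs{(n_j - n_0)(B - b_0)} \leq 6\gamma$. Since the $P_j$ span, $s \abs{n Q (B - b_0)} \leq C \gamma \abs{Q}$ for every matrix $Q$. Maximizing over $Q$ of rank one gives $s \abs{B - b_0} \leq C \gamma$. As $B$ is traceless, $\abs{B} \leq \abs{B - b_0}$, and \eqref{variance} follows.

Let $e^{iH_1}, \dotsc, e^{iH_L}$ be the elements of a finite unitary group acting irreducibly on $\C^N$. Given $\tau \leq \frac12$, choose a smooth loop $(H(y), P(y))$ of pairs of Hermitian matrices which takes each value $(H_l, P_j)$ on an interval. We let these intervals have equal lengths, adding up to $1 - \tau$. Put $U_s = e^{isH} e^{isP}$. By Schur's lemma the intervals contribute zero to $\int U_1^* B U_1$, which gives the second inequality. By \eqref{variance} applied to $n e^{isH_l}$, the first integral is at least $c' s^2 \abs{B}^2$, with $c' > 0$ independent of $\tau$. It remains to take $\tau \leq c' / 41$.
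\end{proof}

Let $\mathcal F$ be the set of real functions $F(n, y)$ on $\mathbb S \times \R / \mathbb Z$ with $\norm[C^2]{F} \leq 1$ and zero mean in $y$. The averaging error at frequencies above $M > 0$ is measured by
\[ \omega(\Phi, M) \eqdef \sup \Big\{ M' \Big| \int \rho(x) F \big( n(x), M' x^1 \big) \de x \Big| \ \Big|\ M' \geq M,\ F \in \mathcal F \Big\}. \]

\begin{lemma} \label{averaging}
The function $\omega$ is finite, continuous and non-increasing in $M$. If $\Phi_j \to \Phi$ in $\cX$ and $M_j \to \infty$, then $\omega(\Phi_j, M_j) \to 0$.
\end{lemma}

\begin{proof}
Let $\tilde F$ be the primitive of $F$ in $y$ with zero mean, and let $K(z, y) = \abs{z}^2 \tilde F(z / \abs{z}, y)$. Then $\partial_z K$ vanishes at $z = 0$ and is Lipschitz in $z$, uniformly in $F$ and $y$. The $x^1$-derivative of $K(\Phi(x), M' x^1)$ has zero integral, that is,
\[ M' \int \rho\, F(n, M' x^1) \de x = - \int \partial_z K(\Phi, M' x^1) \cdot \partial_{x^1} \Phi \de x. \]
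The right-hand side is locally bounded and locally Lipschitz in $\Phi \in H^1$, uniformly in $M'$ and $F$. For $\Phi \in C_c^\infty$ it is $O(1 / M')$ uniformly in $F$, by a second integration by parts, because $\partial_z K$ has zero mean in $y$. The last assertion follows by density. Finally, for fixed $\Phi$ the left-hand side is continuous in $M'$, uniformly in $F$, by dominated convergence. Hence $\omega$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{overlaps}]
Let $\Phi \in \cX \setminus \cO$. Put $s = \min \{ 1, (\eps(\Phi) / \tau)^{1/4} \}$, and let
\[ \Psi(x) = \Phi(x) U_s(M x^1), \]
with $M$ still to be chosen. The matrix $B = \int \Phi^* \Phi - \frac1N I$ satisfies $\abs{\int_0^1 U_s^* B U_s} \leq \tau s^4$. Indeed $\abs{B} = \tau s^4$ if $s < 1$, and Lemma \ref{loops} applies if $s = 1$.

The functions $(n U_s(y))^* (n U_s(y))$ and $\Var_{n U_s(y)}(B')$, for traceless Hermitian $B'$ of norm one, are smooth, and they do not depend on $y$ when $s = 0$. So they differ from their means in $y$ by $O(s)$ in $C^2$. Writing $\omega = \omega(\Phi, M)$, we get a constant $C_1$ such that
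\[ \eps(\Psi) \leq \tau s^4 + C_1 \frac{s \omega}{M}, \qquad \lambda(\Psi) \geq 41 \tau s^2 - C_1 \frac{s \omega}{M}. \]

We define $M$ by the equation
\begin{equation} \label{frequency}
	s M = \frac{C_1}{\tau} \Big( \omega(\Phi, M) + \sqrt{\omega(\Phi, M)} \Big) + \frac1M.
\end{equation}
The difference of the two sides is continuous, and it increases strictly in $M$ from $-\infty$ to $+\infty$. Hence there is a unique solution, and it is continuous in $\Phi$. With this choice,
\[ \eps(\Psi) \leq \tau s^2 \big( s^2 + \min \{ 1, \sqrt\omega \} \big), \qquad \lambda(\Psi) \geq 40 \tau s^2. \]
So Lemma \ref{balance} applies to $\Psi$, and $\abs{B_\Psi} \leq s^2 + \sqrt\omega$. We put $\Gamma(\Phi) = \Psi^\natural$, and $\Gamma(\Phi) = \Phi$ for $\Phi \in \cO$.

By Lemma \ref{dominated}, $\Gamma$ is continuous on $\cX \setminus \cO$. Let $\Phi_j \notin \cO$ converge to $\Phi \in \cO$. Then $s_j \to 0$, and $M_j \geq s_j^{-1/2} \to \infty$ by \eqref{frequency}. Lemma \ref{averaging} gives $\omega_j \to 0$, and then \eqref{frequency} gives $s_j M_j \to 0$. Thus $U_{s_j}(M_j x^1) \to I$ in $W^{1, \infty}$ and $B_{\Psi_j} \to 0$, so $\Gamma(\Phi_j) \to \Phi$.

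For the homotopy, keep $M$ and replace $(s, B_\Psi)$ by $(ts, tB_\Psi)$, $0 \leq t \leq 1$, in the formula for $\Gamma$.
\end{proof}


\section{Definition of the correction operator} \label{section-definition}

\begin{prop} \label{existence}
Under the hypotheses of Theorem \ref{main}, a correction operator exists.
\end{prop}

\begin{proof}
For $\cE = \cO$ the space $E = \C^{q \times N}$ has real dimension at least four. Using case (I) of Section \ref{section-modulus}, we put
\[ \Theta(\Phi, \sigma) \eqdef \Gamma \big( \cM(\Phi, \sqrt\sigma) \big). \]
This also covers $\cW$ when $N = 1$. For $\cE = \cW$ and $N \geq 2$ we use case (II) and put
\[ \Theta(\psi, \sigma) \eqdef \cM \big( \psi, \cT(\abs{\psi}, \sigma) \big). \]
Properties (i)--(iii) follow from Proposition \ref{marginals} and Theorems \ref{modulus} and \ref{overlaps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) For $d \geq 3$ this follows from Proposition \ref{existence}. Let $d \leq 2$, $\Phi \in \cO$ and $\sigma_j \to \rho[\Phi]$ in $\cR$. Let $g$ be a Gaussian on $\R^{3 - d}$. By Theorem \ref{modulus}, $\Psi_j = \cM(\Phi \otimes g, \sqrt{\sigma_j} \otimes g)$ tends to $\Phi \otimes g$ in $H^1(\R^3)$. By Fubini's theorem there are points $\abs{y_j} < 1$ such that $\Phi_j = \Psi_j(\cdot, y_j) / g(y_j)$ has modulus $\sqrt{\sigma_j}$ and tends to $\Phi$ in $H^1(\R^d)$. Then $\Gamma(\Phi_j) \in \cO_{\sigma_j}$ tends to $\Phi$.

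(ii) The space $\cO$ is contractible by Lemma \ref{retract}. So is $\cR$, by taking normalized convex combinations of square roots. The fibres of a Serre fibration $\cO \to \cR$ would therefore have trivial homotopy groups. Let $\sigma$ be a Gaussian, and suppose that the map $\mathbb S \to \cO_\sigma$, $\xi \mapsto \Gamma(\sqrt\sigma \xi)$, is null-homotopic. Using the homotopy of Theorem \ref{overlaps}, we obtain maps $n_\xi \in H^1(B(0, 1); \mathbb S)$, depending continuously on $\xi$ in the closed unit ball of $\C^{q \times N}$, with $n_\xi \equiv \xi$ for $\xi \in \mathbb S$.

We average as in \cite{su}. If $a_\xi$ is the mean of $n_\xi$ on $B(0, r)$, Poincar\'e's inequality gives
\[ (1 - \abs{a_\xi})^2 \leq C r^{2 - d} \int_{B(0, r)} \abs{\nabla n_\xi}^2. \]
Since $d \leq 2$ and the family is compact in $H^1$, this tends to zero with $r$, uniformly in $\xi$. For small $r$ the map $\xi \mapsto a_\xi / \abs{a_\xi}$ retracts the ball onto its boundary, which is impossible.

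(iii) Let $z = x^1 + i x^2$ and $\varphi = c z e^{-\abs{x}^2}$. Let $\sqrt{\sigma_j} = c_j (\abs{z}^2 + j^{-2})^{1/2} e^{-\abs{x}^2}$, with normalizing constants $c, c_j$, so that $\sigma_j \to \abs{\varphi}^2$ in $\cR$. If $\varphi_j \in H^1$ has density $\sigma_j$, then $\varphi_j / \abs{\varphi_j}$ belongs to $H^1_{\mathrm{loc}}(\R^d; S^1)$, and so it has a real phase in $H^1_{\mathrm{loc}}$ \cite{bz}. Thus $\varphi_j$ has degree zero on almost every circle on which $\abs{z}, x^3, \dotsc, x^d$ are constant. If $\varphi_j \to \varphi$ in $H^1$, a subsequence converges uniformly on almost every such circle. This is a contradiction, because $\varphi$ has degree one there.
\end{proof}


\section{The product structure} \label{section-product}

We now pass from the correction operator to a homeomorphism. For two spaces mapped to $\cR$, the symbol $\cong$ denotes a homeomorphism commuting with these maps. The first step is a fibrewise version of Toru\'nczyk's argument that absolute retracts are factors of linear spaces \cite{torunczyk}; see \cite{tw} for the corresponding theory with Hilbert cube fibres. We include the full proof.

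\begin{prop} \label{factor}
If $\cE$ has a correction operator, then $\cE \times \ell^2 \cong \cR \times \ell^2$.
\end{prop}

\begin{proof}
Composing $\Theta$ with the retraction of Lemma \ref{retract}, we get a continuous map $r \colon \cR \times H \to \cE$ with $r(\sigma, y) \in \cE_\sigma$ and $r(\rho[\psi], \psi) = \psi$. For $S \subseteq \cE$ put
\[ \hat S \eqdef r \big( \overline{\rho[S]} \times \conv S \big) \supseteq S, \]
where the convex hull is taken in $H$.

\emph{Step 1: a new metric.} Let $\cU_0 = \{\cE\}$. By the continuity of $r$, we can choose inductively open covers $\cU_{n+1}$ of $\cE$ with the following properties: $\cU_{n+1}$ star-refines $\cU_n$, and for each $U \in \cU_{n+1}$ the $H$-diameter of $U$ is at most $2^{-n}$ and $\hat U$ lies in a member of $\cU_n$. Apply Theorem \ref{metrization} to $V_n = \bigcup_{U \in \cU_n} U \times U$. The resulting $D$ is a metric inducing the topology of $\cE$. It is complete, because $D$-Cauchy sequences are Cauchy in $H$.

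If $\diam_D S < 2^{-n}$ with $n \geq 4$, then $S$ lies in a member of $\cU_{n-2}$, and $\hat S$ lies in a member of $\cU_{n-3}$. Since $D \leq 1$, it follows that for every $S$
\begin{equation} \label{hull}
	\diam_D \hat S \leq 16 \diam_D S.
\end{equation}

\emph{Step 2: a retraction with a linear bound.} Embed $(\cE, D)$ isometrically in a separable Banach space $Z$; the image is closed by completeness. Let $\Delta(\sigma, z) = \dist_Z(z, \cE_\sigma)$. We construct a continuous map $R \colon \cR \times Z \to \cE$ such that
\begin{equation} \label{regular}
	R(\sigma, z) \in \cE_\sigma, \qquad \norm[Z]{R(\sigma, z) - z} \leq C \Delta(\sigma, z).
\end{equation}

The function $\Delta$ is upper semicontinuous, thanks to the sections $r(\cdot, \psi)$. In the other direction, if $(\sigma_j, z_j) \to (\sigma, z)$, then
\begin{equation} \label{lower}
	\Delta(\sigma, z) \leq 33 \liminf_j \Delta(\sigma_j, z_j).
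\end{equation}
Indeed, suppose that $\psi_j \in \cE_{\sigma_j}$ and $\norm[Z]{\psi_j - z} \leq t$ along a subsequence, and let $S$ be the set of these $\psi_j$. Then $\sigma \in \overline{\rho[S]}$. So $r(\sigma, \psi_j) \in \hat S$, and by \eqref{hull} this point is within $32t$ of $\psi_j$.

By \eqref{lower} the set $O = \{ \Delta > 0 \}$ is open. For $(\sigma, z) \in O$ choose $\psi \in \cE_\sigma$ with $\norm[Z]{\psi - z} < 2 \Delta(\sigma, z)$. By \eqref{lower} again,
\[ \norm[Z]{r(\sigma', \psi) - z'} \leq 100 \Delta(\sigma', z') \]
for $(\sigma', z')$ in a neighbourhood of $(\sigma, z)$. Take a locally finite partition of unity $(\zeta_i)$ on $O$ subordinate to these neighbourhoods, with corresponding points $\psi_i$. On $O$ define
\[ R(\sigma, z) \eqdef r \Big( \sigma, \sum_i \zeta_i(\sigma, z)\, r(\sigma, \psi_i) \Big), \]
where the sum is taken in $H$. Outside $O$ we have $z \in \cE_\sigma$, and we put $R(\sigma, z) = z$. The points $r(\sigma, \psi_i)$ with $\zeta_i(\sigma, z) > 0$ lie within $100 \Delta(\sigma, z)$ of $z$, so \eqref{hull} gives \eqref{regular}. The map $R$ is continuous on $O$. At the other points it is continuous by \eqref{regular} and the upper semicontinuity of $\Delta$.

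\emph{Step 3: the homeomorphism.} From now on sums and norms are those of $Z$. Let $Y$ be the Fr\'echet space of sequences $(t_i)_{i \geq 1}$ in $Z$ with $\sum_i i^k \norm{t_i} < \infty$ for every $k$. By Theorem \ref{anderson-kadec} it is homeomorphic to $\ell^2$. To $(\psi, t) \in \cE \times Y$ we associate $(\sigma, s)$, where $\sigma = \rho[\psi]$ and
\[ s_1 = \psi + t_1, \qquad s_{i+1} = \psi + t_{i+1} - R(\sigma, \psi + t_i). \]
By \eqref{regular}, $\norm{s_{i+1}} \leq \norm{t_{i+1}} + C \norm{t_i}$, so $s \in Y$.

Conversely, given $(\sigma, s) \in \cR \times Y$, define $y_1 = s_1$ and $y_{i+1} = s_{i+1} + R(\sigma, y_i)$. For $i \geq 2$ we have $\Delta(\sigma, y_i) \leq \norm{s_i}$, hence $\norm{y_{i+1} - y_i} \leq \norm{s_{i+1}} + C \norm{s_i}$. So $y_i$ converges to some $\psi \in \cE_\sigma$. The differences $t_i = y_i - \psi$ satisfy $\norm{t_i} \leq C \sum_{j \geq i} \norm{s_j}$ for $i \geq 2$, so $t \in Y$.

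The two constructions are inverse to each other. A sequence converges in $Y$ exactly when it is bounded and converges in each coordinate. The convergence $y_i \to \psi$ is uniform for $\sigma \in \cR$ and $s$ in a bounded set. The estimates above thus show that both maps are continuous, and $\cE \times Y \cong \cR \times Y$.
\end{proof}

The extra factor $\ell^2$ can be absorbed by gauge transformations, which change the current and leave the density fixed.

\begin{prop} \label{gauge}
For all $d$, $N$ and $q$ we have $\cE \cong \cE \times \ell^2$.
\end{prop}

\begin{proof}
For $\sigma \in \cR$ let $\sigma_1$ be its marginal in the coordinate $x^1$, and let $y_\sigma(x) = \int_{-\infty}^{x^1} \sigma_1$. The function $\sigma_1$ depends continuously on $\sigma$ in $W^{1,1}(\R)$. Hence $y_\sigma$ and $\nabla y_\sigma$ depend continuously on $\sigma$ in the uniform norm. For $k \geq 1$ fix a non-zero real $f_k \in C_c^\infty((2^{-k}, 2^{1-k}))$. Let $\vartheta_k$ be the positive multiple of $f_k(y_\sigma)$ such that $\int \sigma \abs{\nabla \vartheta_k}^2 = 1$.

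Let $\psi \in \cE_\sigma$ and $t \in \ell^2$ (real), and put $\vartheta = \sum_k t_k \vartheta_k$. Define $t \cdot \psi$ as $\psi \prod_j e^{i \vartheta(x_j)}$ if $\cE = \cW$, and as $e^{i\vartheta} \psi$ if $\cE = \cO$. Let $\Phi$ be the slice of $\psi$ in the first case, and $\psi$ itself in the second. The fields $e_k = i \Phi \otimes \nabla \vartheta_k$ have disjoint supports and unit $L^2$ norm, and each is continuous in $\psi$. Truncating the series shows that $t \cdot \psi \in \cE_\sigma$, and that its gradient in the first variable is $\nabla \Phi + \sum_k t_k e_k$ times the phase factor.

The sum $\sum_k t_k e_k$ is jointly continuous in $(t, \psi)$. Along a convergent sequence of pairs $(t, \psi)$, the phases $\vartheta$ converge pointwise where the limit $y_\sigma$ is positive, and the limit density vanishes a.e.\ elsewhere. By Lemma \ref{dominated}, $(t, \psi) \mapsto t \cdot \psi$ is a continuous action of $\ell^2$ on $\cE$, and it preserves the density.

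Put $\mu_k(\psi) = \operatorname{Re} \langle e_k, \nabla \Phi \rangle$. Each $\mu_k$ is continuous, and by Bessel's inequality
\[ \sum_{k > K} \mu_k(\psi)^2 \leq \int_{\{ y_\sigma \leq 2^{-K} \}} \abs{\nabla \Phi}^2. \]
The right-hand side is upper semicontinuous in $\psi$ and tends to zero as $K \to \infty$. So $\mu = (\mu_k) \colon \cE \to \ell^2$ is continuous. Moreover $\mu(t \cdot \psi) = \mu(\psi) + t$. Let $\cE' = \mu^{-1}(0)$. Then $\psi \mapsto ((-\mu(\psi)) \cdot \psi, \mu(\psi))$ is a homeomorphism onto $\cE' \times \ell^2$, with inverse $(\psi, t) \mapsto t \cdot \psi$. Therefore
\[ \cE \cong \cE' \times \ell^2 \cong \cE' \times \ell^2 \times \ell^2 \cong \cE \times \ell^2. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{existence} provides a correction operator. By Propositions \ref{gauge} and \ref{factor}, $\cE \cong \cE \times \ell^2 \cong \cR \times \ell^2$.
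\end{proof}

\begin{proof}[Proof of Corollary \ref{consequences}]
Part (i) is immediate. For (ii), extend the $\ell^2$ component of the given lift by Dugundji's theorem \cite{dugundji}.

The functionals in (iii) are the infima over $\cE_\sigma$ of
\[ \int \Big( \abs{\nabla \psi}^2 + \sum_{i < j} \frac{\abs{\psi}^2}{\abs{x_i - x_j}} \Big) \qquad \text{and} \qquad N \int \abs{\nabla \Phi}^2 \]
respectively. These energies are continuous in $H^1$, by \eqref{hardy}, so the infima are upper semicontinuous by (i). If $\sigma_j \to \sigma$, almost minimizers for $\sigma_j$ are bounded in $H^1$ and tight. A subsequence converges, strongly in $L^2$ and weakly in $H^1$, to an element of $\cE_\sigma$. Both energies are weakly lower semicontinuous, so the infima are lower semicontinuous as well.
\end{proof}


\end{document}
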